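# A Short Proof of a Corrected Output Decomposition for an NDS with Quadratic-Bilinear Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits Zhou and Li's decomposition of the response of a networked dynamic system (NDS) with descriptor quadratic-bilinear subsystems to a signal produced by a linear generator. Their assumptions are kept: the NDS is well-posed, its linear part is regular and impulse free, all eigenvalues are simple, and no plant eigenvalue is a nonnegative integer combination of generator eigenvalues. A short time-domain proof is given that every Volterra term splits into a steady-state part and a transient part. The former is verified by substitution, and the latter is handled by subtraction, without computing its coefficients. A scalar example shows that the original statement needs two corrections. First, the transient coefficients are constant below the first resonance order of the eigenvalues, but from that order on they may be polynomials in time. Second, the Volterra series may diverge. It is proved to converge to the response under an explicit small-gain condition.

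**Index Terms.** Descriptor system, networked dynamic system, quadratic-bilinear model, resonance, steady-state response, Volterra series.

## I. Introduction

Many engineering and biological systems are networks of nonlinear units whose interactions have to be recovered from experiments. Quadratic-bilinear time-invariant (QBTI) models are convenient for such units, since many smooth nonlinearities take this form after auxiliary variables are introduced.

Zhou and Li [1] developed an identification method for an NDS with QBTI subsystems that is probed by the output of a linear time-invariant (LTI) system. Their main result, Theorem 1 of [1], splits each term of the Volterra series into transient and steady-state exponentials. Their Corollary 1 gives a recursion for the steady-state coefficients. The proof quotes two lemmas, one for the series and one for the response of a linear descriptor system. It then computes the second term through Laplace transforms and partial fractions, and omits the general induction step. A further Laplace calculation gives the corollary.

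In this paper the order of that argument is reversed. The recursion is taken as a definition, and substitution shows that it produces one particular solution of the Volterra equations. When this solution is subtracted from any other, every remaining product contains a transient factor. The form of the transients then follows from the scalar equation $\dot\zeta-\lambda\zeta=t^je^{\mu t}$. One short argument thus yields the splitting and the recursion at all orders, with no transforms, no transient coefficients and neither of the quoted lemmas. It also covers a singular descriptor matrix, which the strictly proper expansion in the proof of [1] excludes.

Theorem 1 of [1] is not true exactly as printed, and the version proved here differs from it in two places.

- Its assumptions allow resonances, which can put powers of $t$ into the transients. The original formula is proved at every order below the first resonance, and hence at all orders if there is none. For the remaining orders the powers of $t$ are bounded. The steady-state formula needs no change.
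- The series need not converge. Its convergence to the response is proved under a small-gain condition.

Counterexamples show that neither restriction can simply be dropped.

The ingredients are classical. The substitution is the growing exponential method [2], which also appears in the form of recursive Sylvester equations [3], [4]. Closely related to the transient formula are the Laplace-domain expressions of [5], given for the first three Volterra terms of a generator-driven system with an invertible descriptor matrix. Induction over polynomials times exponentials is familiar from Lyapunov's first method and from Foias–Saut expansions [6], and the notion of resonance is Poincaré's [7]. Convergence by majorization is standard [8], [9], and the summation of the equations parallels Proposition 2.1 of [10]. The contribution here is the arrangement of these ideas into a short complete proof, together with the corrected statement.

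The rest of the paper is arranged as follows. Section II gives the model and some preliminaries, and Section III states the decomposition. Section IV derives its consequence for multi-sine probing. Section V contains the counterexamples, and Section VI concludes. The theorems are proved in an appendix.

The following notation is used. $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\otimes$ is the Kronecker product, so that $\|p\otimes q\|=\|p\|\,\|q\|$. $J$ denotes an interval $[0,t_f]$ or $[0,\infty)$, and $\|f\|_J=\sup_{t\in J}\|f(t)\|$. The imaginary unit is $\mathbf i$.

## II. Problem Formulation and Preliminaries

With the variables of all subsystems stacked, the NDS of [1] reads

$$
\begin{aligned}
E\dot x&=A_{xx}x+B_{xv}v+B_{xu}u+\Gamma_{xx}(x\otimes x)+\Gamma_{xv}(x\otimes v)+\Gamma_{xu}(x\otimes u),\\
z&=C_{zx}x+D_{zv}v+D_{zu}u,\\
y&=C_{yx}x+D_{yv}v+D_{yu}u,\qquad v=\Theta z .
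\end{aligned}\tag{1}
$$

Here $x$ is the state, $u$ and $y$ are the external input and output, and $v$ and $z$ are the internal ones. The connection matrix $\Theta$ is fixed throughout. All matrices are real, and $E$ may be singular. A solution is a continuous $x$ for which $Ex$ is continuously differentiable, with $E\dot x$ read as $\frac{d}{dt}(Ex)$. The probing signal is generated by $\dot\xi=\Xi\xi$, $u=\Pi\xi$, where $\xi(t)\in\mathbb R^{m_\xi}$.

The four assumptions of this section are those of [1].

**Assumption 1.** The matrix $I-D_{zv}\Theta$ is invertible.

Then $v=F_xx+F_uu$ with $[F_x\;\,F_u]=\Theta(I-D_{zv}\Theta)^{-1}[C_{zx}\;\,D_{zu}]$, and so $x\otimes v=(I\otimes F_x)(x\otimes x)+(I\otimes F_u)(x\otimes u)$. Therefore (1) is equivalent to a lumped model with constant matrices,

$$
Lx:=E\dot x-Ax=Bu+\Gamma_x(x\otimes x)+\Gamma_u(x\otimes u),\qquad y=Cx+Du. \tag{2}
$$

**Assumption 2.** The polynomial $\det(sE-A)$ is not identically zero.

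**Assumption 3.** The rational matrix $(sE-A)^{-1}$ is proper.

The roots $\lambda_{p,1},\dots,\lambda_{p,r}$ of $\det(sE-A)$ are called *plant eigenvalues*. The eigenvalues $\lambda_{s,1},\dots,\lambda_{s,m_\xi}$ of $\Xi$ are called *generator eigenvalues*.

**Assumption 4.** The plant eigenvalues are simple, and so are the generator eigenvalues. No plant eigenvalue is a combination of generator eigenvalues with nonnegative integer coefficients.

Expanding $\xi(0)$ in eigenvectors of $\Xi$ gives constant vectors $\psi_u(i)$ such that

$$
u(t)=\sum_{i=1}^{m_\xi}e^{\lambda_{s,i}t}\psi_u(i). \tag{3}
$$

As in [1], the *Volterra terms* $x_1,x_2,\dots$ are real solutions of the linear equations

$$
Lx_1=Bu,\qquad Lx_k=\Gamma_x\sum_{n=1}^{k-1}x_n\otimes x_{k-n}+\Gamma_u(x_{k-1}\otimes u)\quad(k\ge2). \tag{4}
$$

Their initial values are not fixed in [1], and are arbitrary here unless stated otherwise.

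The only fact about descriptor systems that is needed is the Weierstrass form [11, Ch. XII].

**Lemma 1.** Under Assumption 2, there are invertible complex matrices $U,V$ with $U(sE-A)V=\mathrm{diag}\{sI_r-\Lambda,\;I-sN\}$, where $\Lambda$ is in Jordan form and $N$ is nilpotent.

Since $(I-sN)^{-1}=I+sN+\cdots$, Assumption 3 forces $N=0$. Assumption 4 makes $\Lambda$ diagonal. With $\zeta=V^{-1}x$ and $\varphi=Uf$, the equation $Lx=f$ therefore becomes

$$
\dot\zeta_i-\lambda_{p,i}\zeta_i=\varphi_i\quad(i\le r),\qquad \zeta_i=\varphi_i\quad(i>r). \tag{5}
$$

Prescribing $Ex(0)$ amounts to prescribing $\zeta_1(0),\dots,\zeta_r(0)$. Hence (4) has a unique solution on $[0,\infty)$ for every choice of the vectors $Ex_k(0)$.

If $Ex(0)=0$, then (5) gives $x(t)=Pf(t)+\int_0^tK(t-\tau)f(\tau)\,d\tau$, where $P=V\mathrm{diag}\{0,I\}U$ and $K(t)=V\mathrm{diag}\{e^{\Lambda t},0\}U$. Thus

$$
\|x\|_{[0,\tau]}\le\kappa_J\|f\|_{[0,\tau]}\quad(\tau\in J),\qquad \kappa_J:=\|P\|+\int_J\|K(t)\|\,dt. \tag{6}
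$$

## III. System Output Decomposition

For a tuple $w=(i_1,\dots,i_k)$ with entries in $\{1,\dots,m_\xi\}$, write $|w|=k$ and $\lambda_s(w)=\lambda_{s,i_1}+\dots+\lambda_{s,i_k}$. Define $\psi_s(i)=(\lambda_{s,i}E-A)^{-1}B\psi_u(i)$ and, for $k\ge2$,

$$
\begin{aligned}
\psi_s(w)=[\lambda_s(w)E-A]^{-1}\Big\{&\Gamma_x\sum_{n=1}^{k-1}\psi_s(i_1,\dots,i_n)\otimes\psi_s(i_{n+1},\dots,i_k)\\
&+\Gamma_u\big[\psi_s(i_1,\dots,i_{k-1})\otimes\psi_u(i_k)\big]\Big\}.
\end{aligned}\tag{7}
$$

The inverses exist by Assumption 4.

In what follows, a sum of eigenvalues may contain eigenvalues of both kinds, with repetitions. The *resonance order* $\rho$ is the least $l\ge2$ for which some plant eigenvalue equals a sum of $l$ eigenvalues. If there is no such $l$, then $\rho=\infty$.

Consider a term $t^je^{\mu t}c$, where $j\ge0$ is an integer, $c$ is constant, and $\mu$ is written as a sum of $l\ge1$ eigenvalues. Its *length* is $l$, and its *weight* is

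$$
l+j(\rho-1),
$$

with the convention $0\cdot\infty=0$. The term is called *transient* if at least one of the $l$ summands is a plant eigenvalue.

With these definitions the decomposition takes the following form. Its proof is in the appendix.

**Theorem 1.** Let Assumptions 1–4 hold, and let $x_1,x_2,\dots$ be any solution of (4).

**(a)** For every $k\ge1$ and $t\ge0$, one has $x_k(t)=x_{k,t}(t)+x_{k,s}(t)$, where

$$
x_{k,s}(t)=\sum_{|w|=k}e^{\lambda_s(w)t}\psi_s(w) \tag{8}
$$

and $x_{k,t}$ is a finite sum of transient terms of weight at most $k$. In particular, if $k<\rho$, there are constant vectors $\psi_k^{[l,q]}(i_1,\dots,i_l)$ such that

$$
x_{k,t}(t)=\sum_{1\le q\le l\le k}\;\sum_{i_1,\dots,i_l}e^{(\lambda_{p,i_1}+\dots+\lambda_{p,i_q}+\lambda_{s,i_{q+1}}+\dots+\lambda_{s,i_l})t}\,\psi_k^{[l,q]}(i_1,\dots,i_l). \tag{9}
$$

**(b)** If $\sum_k\|x_k\|_J<\infty$, then $\sum_kx_k$ solves (2) on $J$, and the corresponding output is

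$$
y(t)=C\sum_{k=1}^\infty\big[x_{k,t}(t)+x_{k,s}(t)\big]+Du(t). \tag{10}
$$

**(c)** Given $x_0$, take $Ex_1(0)=Ex_0$ and $Ex_k(0)=0$ for $k\ge2$. Put $a=\max\{\|x_0\|,\|x_1\|_J\}$. Suppose that $a$, $\|u\|_J$ and $\kappa_J$ are finite, and that

$$
\kappa_J\big(4a\|\Gamma_x\|+2\|\Gamma_u\|\,\|u\|_J\big)<1. \tag{11}
$$

Then $\sum_k\|x_k\|_J\le2a$. Moreover, every solution of (2) with $x(0)=x_0$ equals $\sum_kx_k$ on its interval of definition in $J$, so that its output is (10).

Equations (8), (9) and (10) are the three formulas of Theorem 1 in [1], and (7) is Corollary 1 there. The restriction $k<\rho$ is already implicit in the calculation of [1]. For $k=2$, that calculation divides by $\lambda_{p,i}-\lambda_{p,i_1}-\lambda_{p,i_2}$ and by $\lambda_{p,i}-\lambda_{p,i_1}-\lambda_{s,i_2}$. Under Assumption 4, these numbers are all nonzero exactly when $\rho>2$.

Both $x_1$ and $u$ in part (c) depend linearly on $(x_0,\xi(0))$. Condition (11) therefore holds in each of the following situations.

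- $J$ is bounded, and $x_0$ and $\xi(0)$ are small enough.
- $J=[0,\infty)$, all $\operatorname{Re}\lambda_{p,i}<0$, all $\operatorname{Re}\lambda_{s,i}\le0$, and $x_0$ and $\xi(0)$ are small enough.
- $E$ is invertible, the data are arbitrary, and $J$ is short enough. In this case $P=0$, so $\kappa_J\to0$ as $J$ shrinks.

The frequency-domain meaning of (7) is unchanged. Define the generalized transfer function matrices by $G(s_1)=(s_1E-A)^{-1}B$ and

$$
\begin{aligned}
G(s_1,\dots,s_k)=[(s_1+\dots+s_k)E-A]^{-1}\Big\{&\Gamma_x\sum_{n=1}^{k-1}G(s_1,\dots,s_n)\otimes G(s_{n+1},\dots,s_k)\\
&+\Gamma_u\big[G(s_1,\dots,s_{k-1})\otimes I\big]\Big\}.
\end{aligned}
$$

Induction on $k$, with the rule $(M_1p)\otimes(M_2q)=(M_1\otimes M_2)(p\otimes q)$, turns (7) into

$$
\psi_s(w)=G(\lambda_{s,i_1},\dots,\lambda_{s,i_k})\big[\psi_u(i_1)\otimes\dots\otimes\psi_u(i_k)\big]. \tag{12}
$$

## IV. Nonparametric Estimation with a Multi-sine Probing Signal

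If $r\ge1$, a sinusoidal probing signal always gives $\rho\le3$, because $\lambda_{p,1}=\lambda_{p,1}+\mathbf i\omega-\mathbf i\omega$. The experiments considered in [1] are therefore resonant. This section shows that the sample averages used there still recover sums of steady-state coefficients, provided that the series converges.

**Assumption 5.** All plant eigenvalues have negative real parts, all generator eigenvalues lie on the imaginary axis, and $\sum_k\|x_k\|_{[0,\infty)}<\infty$.

For small data and the initialization of Theorem 1(c), the last requirement follows from the first two. Put $\phi_u(i)=C\psi_s(i)+D\psi_u(i)$, and $\phi_u(w)=C\psi_s(w)$ for $|w|\ge2$.

**Theorem 2.** Let Assumptions 1–5 hold, and let $y$ be the output (10). Then $y_s=C\sum_kx_{k,s}+Du$ converges uniformly on $[0,\infty)$, and $y(t)-y_s(t)\to0$ as $t\to\infty$. For every sampling period $T>0$ and every real $\omega$,

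$$
\lim_{n\to\infty}\frac1{n+1}\sum_{m=0}^ne^{-\mathbf i\omega mT}y(mT)=\sum_{k=1}^\infty\;\sum_{\substack{|w|=k\\ e^{\lambda_s(w)T}=e^{\mathbf i\omega T}}}\phi_u(w). \tag{13}
$$

The real and imaginary parts of the left side are the averages studied in Theorem 2 of [1]. The right side runs over all tuples whose frequency is aliased to $\omega$, including those with entries of negative frequency. A steady-state theorem for general Volterra operators is given in [8].

## V. A Scalar Example

To see why the two corrections are needed, consider a single subsystem without internal connections,

$$
\dot x=-x+u-x^2,\qquad y=x. \tag{14}
$$

Its only plant eigenvalue is $-1$. The generators below have eigenvalues $\pm\mathbf i$ or $0$, so Assumptions 1–4 hold in each case.

**Formula (9) can fail at $k=\rho$.** Let $u=\varepsilon(\cos t-\sin t)$ with $\varepsilon\ne0$, so that $\rho=3$. Then $x_{1,s}=\varepsilon\cos t$. Since $\dot x_{2,s}+x_{2,s}=-\varepsilon^2\cos^2t$, the trigonometric polynomial $x_{2,s}$ has mean $-\varepsilon^2/2$.

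Suppose that some transient is nonzero, and let $n$ be the first such order. By (A1) in the appendix, $x_{n,t}=ce^{-t}$ with $c\ne0$. Write $\equiv$ for equality up to terms whose exponents have real part at most $-2$. All products of two transients consist of such terms. Applying (A1) at the next two orders gives, for some constant $c'$,

$$
x_{n+1,t}\equiv e^{-t}(c'-2c\varepsilon\sin t),
$$

$$
\dot x_{n+2,t}+x_{n+2,t}\equiv-2e^{-t}\big[\varepsilon\cos t\,(c'-2c\varepsilon\sin t)+c\,x_{2,s}(t)\big].
$$

The bracket is a trigonometric polynomial with mean $-c\varepsilon^2/2$. Hence $x_{n+2}$ contains the term $c\varepsilon^2te^{-t}$. Distinct functions $t^je^{\mu t}$ are linearly independent, so $x_{n+2}$ is not a finite sum of exponentials with constant coefficients.

For instance, if every $x_k(0)$ is zero, then $n=1$, $c=-\varepsilon$, and $x_3$ contains $-\varepsilon^3te^{-t}$. The failure occurs for arbitrarily small inputs. No choice of initial values avoids it unless all transients vanish.

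**The series (10) can diverge.** Let $u=0$ and $x_0=2$, with the initialization of Theorem 1(c). Substitution shows that

$$
x(t)=\frac{2e^{-t}}{3-2e^{-t}},\qquad x_k(t)=2^ke^{-t}(e^{-t}-1)^{k-1}.
$$

The response exists for all $t\ge0$, but $\sum_kx_k(t)$ diverges for $t\ge\ln2$.

Other initial values do not remove this difficulty in general. Take $u=1$, for which the response from $x(0)=0$ is bounded. Suppose that some solution of (4) had a sum converging uniformly on every bounded interval. The functions $(-1/2)^kx_k$ solve (4) for the input $-1/2$, and would satisfy the hypothesis of Theorem 1(b) on every such interval. Their sum would solve $\dot x=-(x+\frac12)^2-\frac14$ on $[0,\infty)$. This is impossible, since every real solution of that equation escapes in finite time.

## VI. Conclusions

Under the assumptions of [1], the splitting of each Volterra term and the recursion for its steady-state coefficients follow from one substitution, one subtraction and a scalar differential equation. The transient coefficients are constant below the resonance order, and are polynomials of bounded degree at each higher order. Under the small-gain condition (11), the series represents the actual output.

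Further questions are which resonances actually produce powers of $t$ for a given network topology, and how the response is best represented when the series diverges.

## Appendix I. Proofs of the Technical Results

**Proof of Theorem 1(a).**

*Substitution.* For a constant vector $c$, one has $L(e^{\mu t}c)=e^{\mu t}(\mu E-A)c$. Thus $Lx_{1,s}=Bu$ by (3). For $k\ge2$, $Lx_{k,s}$ is the sum over $|w|=k$ of $e^{\lambda_s(w)t}$ times the braces in (7). Cutting $w$ after its $n$-th entry produces every pair of tuples of sizes $n$ and $k-n$ exactly once, and $\lambda_s$ is additive under the cut. Hence

$$
Lx_{k,s}=\Gamma_x\sum_{n=1}^{k-1}x_{n,s}\otimes x_{k-n,s}+\Gamma_u(x_{k-1,s}\otimes u).
$$

*Subtraction.* Put $x_{k,t}=x_k-x_{k,s}$. Subtracting from (4) gives $Lx_{k,t}=g_k$, where $g_1=0$ and, for $k\ge2$,

$$
g_k=\Gamma_x\sum_{n=1}^{k-1}\big(x_{n,t}\otimes x_{k-n}+x_{n,s}\otimes x_{k-n,t}\big)+\Gamma_u(x_{k-1,t}\otimes u). \tag{A1}
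$$

*Induction.* Let $k\ge1$, and assume the claim at all lower orders. The terms of $u$ have weight $1$, and those of $x_{n,s}$ have weight $n$. Lengths and weights add under multiplication, and every product in (A1) has a transient factor. So $g_k$ is a finite, possibly empty, sum of transient terms of weight at most $k$ and length at least $2$.

Now solve $Lx_{k,t}=g_k$ in the coordinates (5). The algebraic equations copy these terms. In a differential equation with plant eigenvalue $\lambda$, the homogeneous solutions $ce^{\lambda t}$ are transient terms of weight $1$. By linearity, it remains to find one solution of

$$
\dot\zeta-\lambda\zeta=t^je^{\mu t}
$$

for each forcing term, whose length is some $l\ge2$.

- If $\mu\ne\lambda$, the map $p\mapsto\dot p+(\mu-\lambda)p$ is injective, hence bijective, on polynomials of degree at most $j$. So there is a solution $p(t)e^{\mu t}$ with $\deg p\le j$, and the weight does not increase.
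- If $\mu=\lambda$, then $l\ge\rho$ by the definition of $\rho$. The solution $t^{j+1}e^{\lambda t}/(j+1)$ is a transient term of length $1$. Its weight is $\rho+j(\rho-1)\le l+j(\rho-1)\le k$.

This completes the induction. Finally, a term with $j\ge1$ has weight at least $\rho$. For $k<\rho$, only terms with $j=0$ and $l\le k$ can therefore occur, which is (9). ◇

**Proof of Theorem 1(b).** Let $f_k$ be the right side of the $k$-th equation in (4), and put $x=\sum_kx_k$. By the Cauchy product rule for absolutely convergent series, $\sum_kf_k$ converges to $Bu+\Gamma_x(x\otimes x)+\Gamma_u(x\otimes u)$, uniformly on bounded subintervals of $J$. Summing the identities

$$
Ex_k(t)-Ex_k(0)=\int_0^t\big[Ax_k(\tau)+f_k(\tau)\big]\,d\tau
$$

shows that $x$ solves (2). Part (a) then gives (10). ◇

**Proof of Theorem 1(c).** Put $\beta=\kappa_J\|\Gamma_x\|$ and $\gamma=\kappa_J\|\Gamma_u\|\,\|u\|_J$, so that (11) reads $4a\beta+2\gamma<1$. By (4) and (6), the partial sums $\sigma_n=\sum_{k\le n}\|x_k\|_J$ satisfy

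$$
\sigma_1\le a,\qquad \sigma_{n+1}\le a+\beta\sigma_n^2+\gamma\sigma_n.
$$

If $\sigma_n\le2a$, then $\sigma_{n+1}\le a+a(4a\beta+2\gamma)\le2a$. Hence $\sum_k\|x_k\|_J\le2a$. By part (b), $x=\sum_kx_k$ solves (2), and $Ex(0)=Ex_0$.

Let $\tilde x$ be any solution with $\tilde x(0)=x_0$. Choose $R>2a$ with $2R\beta+\gamma<1$. The difference $d=\tilde x-x$ satisfies $Ed(0)=0$ and

$$
Ld=\Gamma_x(d\otimes\tilde x+x\otimes d)+\Gamma_u(d\otimes u).
$$

On any interval $[0,\tau]\subset J$ where $\|\tilde x(t)\|\le R$, inequality (6) gives $\|d\|_{[0,\tau]}\le(2R\beta+\gamma)\|d\|_{[0,\tau]}$. So $d=0$ there, and $\|\tilde x(\tau)\|\le2a<R$. Since $\|\tilde x(0)\|<R$, there is no first time at which $\|\tilde x(t)\|$ reaches $R$. Thus $\tilde x=x$ throughout. ◇

**Proof of Theorem 2.** Let $J=[0,\infty)$. Every transient exponent has a negative real part, so $x_{k,t}(t)\to0$ for each $k$.

The bounded sequence of vectors $(e^{\lambda_{s,i}m})_{i=1}^{m_\xi}$, $m=1,2,\dots$, has a convergent subsequence. Differences of increasingly distant indices of this subsequence give times $\tau_n\to\infty$ with $e^{\lambda_{s,i}\tau_n}\to1$ for every $i$. Then $x_k(t+\tau_n)\to x_{k,s}(t)$, and therefore $\|x_{k,s}\|_J\le\|x_k\|_J$.

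It follows that $\sum_kx_{k,s}$ and $\sum_kx_{k,t}$ both converge uniformly on $J$. The second sum tends to zero as $t\to\infty$, because each of its terms does. Hence $y-y_s\to0$, and $y$ may be replaced by $y_s$ in (13).

The averages in (13) do not increase the supremum norm, so uniform convergence allows their limit to be taken order by order in

$$
y_s(t)=\sum_{k=1}^\infty\sum_{|w|=k}e^{\lambda_s(w)t}\phi_u(w).
$$

For $|\eta|=1$, the mean $\frac1{n+1}\sum_{m=0}^n\eta^m$ tends to $1$ if $\eta=1$, and to $0$ otherwise. Taking $\eta=e^{(\lambda_s(w)-\mathbf i\omega)T}$ gives (13). ◇
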